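\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pt}[1]{\langle #1\rangle}

\title{Smooth Extension of Utility Functions\\ from Pareto Sets Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The question is studied whether a function given on a compact set $P\subset\R^k$ has a strictly increasing extension of class $C^m$. It is shown that for $k\ge8$ and $2\le m\le\infty$ no algorithm answers this question, even when $P$ is both a Pareto set and a rational polyhedron and the function is a fixed polynomial of degree four. For finite $m\ge2$ the exact complexity is found: the problem is $\Sigma^1_1$-complete for rational polyhedra if $k\ge16$, and it is complete analytic, hence not Borel, for compact sets if $k\ge8$. The negative results carry over to the extension of rankings by smooth strictly increasing utility functions without critical points. If all marginal utilities are required to be positive and $m$ is finite, the problem for polynomials on rational Pareto polyhedra is decidable.
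\end{abstract}

\section{Introduction}

Suppose that utilities have been assigned to the alternatives in a set $P\subset\R^k$, the coordinates being criteria to be maximized. Chebotarev (2005) found a condition on pairs of points that is necessary and sufficient for these data to come from a strictly increasing function on $\R^k$. If $P$ is a Pareto set, all bounded data satisfy it. The extensions constructed there are discontinuous, and that paper asks for conditions under which continuous ones exist. Much of economic analysis needs more, namely two continuous derivatives. It is thus natural to look for a criterion of \emph{smooth} strictly increasing extendibility. Without monotonicity this is Whitney's extension problem, which Fefferman (2006) solved for every finite order of smoothness.

In this paper, we prove that these two criteria have no common counterpart. Each of them can be checked by an algorithm when $P$ is a rational polyhedron and the data are polynomial. For $k\ge8$ and $m\ge2$, the existence of an extension that is both strictly increasing and of class $C^m$ cannot be checked by any algorithm, even on Pareto sets. For $k\ge16$ and finite $m\ge2$, the problem has the greatest complexity that its logical form allows.

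The reason is given in Section~\ref{SPar}: monotone extension from a Pareto set can express a functional equation. The examples depend on points at which some marginal utilities vanish, and the same section shows that this is unavoidable. Rankings are treated in Section~\ref{SUti}, and arbitrary compact sets in Section~\ref{SComp}. We do not claim that the bounds on $k$ are the best possible.

\section{Notation, definitions, and main results}

For $\x,\y\in\R^k$, we write $\x\ge\y$ if $x_i\ge y_i$ for all $i$, and $\x>\y$ if in addition $\x\ne\y$. A function $F$ is \emph{nondecreasing} if $\x\ge\y$ implies $F(\x)\ge F(\y)$, and \emph{strictly increasing} if $\x>\y$ implies $F(\x)>F(\y)$. The derivatives $\partial F/\partial x_i$ are its \emph{marginal utilities}. A set $P$ is a \emph{Pareto set} if it contains no pair $\x>\y$. A \emph{rational polyhedron} is a finite union of convex hulls of finite sets of rational points; it is presented to an algorithm by listing these sets. A \emph{rational Pareto polyhedron} is a rational polyhedron that is a Pareto set. We put $I=[0,1]$.

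\begin{defn}
Let $1\le m\le\infty$. A function $f_P:P\to\R$ is \emph{$C^m$-extendible} if it is the restriction to $P$ of a strictly increasing function $F:\R^k\to\R$ of class $C^m$.
\end{defn}

Our Turing machines have one tape, infinite in both directions. A machine is \emph{mortal} if it halts from every state and every content of the tape, including contents with infinitely many nonblank cells. By a theorem of Hooper (1966), no algorithm decides whether a given machine is mortal.

The first main result is

\begin{thm}\label{Tund}
Let $k\ge8$. There are a polynomial $f$ on $\R^k$ of degree four with integer coefficients and an algorithm that assigns to each Turing machine a rational Pareto polyhedron $P\subset\R^k$ such that:
\begin{itemize}
\item[(a)] if the machine is mortal, then $f|_P$ is $C^\infty$-extendible;
\item[(b)] otherwise $f|_P$ has no nondecreasing extension of class $C^2$;
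\item[(c)] in both cases $f|_P$ has a strictly increasing $C^1$ extension with locally Lipschitz gradient.
\end{itemize}
Consequently, for each $m$ with $2\le m\le\infty$, no algorithm decides for which rational Pareto polyhedra $P$ the function $f|_P$ is $C^m$-extendible.
\end{thm}

The theorem excludes a whole class of possible extension criteria.

\begin{defn}
A condition on $f_P$ is \emph{elementary} if it can be written as a first-order sentence about the ordered field $\R$ with one additional predicate, the graph of $f_P$.
\end{defn}

An elementary condition may use suprema, limits, divided differences, tangent cones, and any fixed number of test points. Chebotarev's condition, that $\x'>\x$ implies
\[
\inf\{f_P(\y)\mid \y\in P,\ \y\ge\x'\}>\sup\{f_P(\y)\mid \y\in P,\ \y\le\x\},
\]
is elementary. So is Fefferman's condition, which is recalled in the proof of Proposition~\ref{Ppos}.

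\begin{cor}\label{Celem}
For $k\ge8$ and $2\le m\le\infty$, no elementary condition is necessary and sufficient for the $C^m$-extendibility of functions on compact Pareto subsets of $\R^k$.
\end{cor}

For finite $m$, much more is true. A set of integers is $\Sigma^1_1$ if it can be defined by a statement of the form ``there is an infinite sequence of integers with a given arithmetical property.'' It is \emph{$\Sigma^1_1$-complete} if, in addition, every $\Sigma^1_1$ set is its preimage under a computable map. Such a set cannot be defined by any finite number of quantifiers over the integers. We identify rational polyhedra with their integer codes.

\begin{thm}\label{Tsig}
Let $k\ge16$ and $2\le m<\infty$. There is a polynomial $f$ on $\R^k$ of degree $m+2$ with integer coefficients such that the set of rational Pareto polyhedra $P$ for which $f|_P$ is $C^m$-extendible is $\Sigma^1_1$-complete.
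\end{thm}

The proofs are collected in Section~\ref{Sproofs}.

\section{Smooth extendibility of functions defined on Pareto sets}\label{SPar}

A strictly increasing smooth function may have zero marginal utilities, as $x^3$ does at the origin. If this is forbidden, monotonicity adds only a pointwise condition to Whitney's problem.

\begin{prop}\label{Ppos}
Let $P\subset\R^k$ be a nonempty compact Pareto set and $1\le m<\infty$. A function $f_P$ has a $C^m$ extension whose marginal utilities are all positive everywhere if and only if, for every $\x\in P$, it has a $C^m$ extension, not necessarily monotone, whose marginal utilities are all positive at $\x$. This condition is elementary. It is decidable for polynomials with rational coefficients on rational Pareto polyhedra.
\end{prop}

We now describe data that force some marginal utilities to vanish. Fix a finite $m\ge2$ and integers $d,d'\ge1$, and let $k=d+d'+4$. Write
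\[
\x=(a,b,t,z,u,v),\qquad a,b,t,z\in\R,\quad u\in\R^d,\quad v\in\R^{d'},
\]
and let $\sigma$ be the sum of all $k$ coordinates. Put $a^-=\max\{-a,0\}$, $b^-=\max\{-b,0\}$, and
\[
g(u,v)=(u_1-v_1)^2,\qquad \Pi(a,b)=\prod_{j=1}^{m-1}(a-jb).
\]
For a positive integer $K$, consider the polynomial of degree $m+2$
\begin{equation}\label{f}
f=K(a+b+t)+\sigma^3+a^2\sum_i u_i+b^2\sum_i v_i+t\,a^{m-1}g(u,v).
\end{equation}
To a nonempty compact set $E\subset I^d\times I^{d'}$ we assign the compact set $P(E)=P_0\cup P_1$, where
\begin{align*}
P_0&=\{\x\mid t=0,\ \sigma=a^-+b^-,\ |a|\le1,\ |b|\le1,\ u\in I^d,\ v\in I^{d'}\},\\
P_1&=\{\x\mid \sigma=0,\ |t|\le1,\ 0\le b\le1,\ \Pi(a,b)=0,\ (u,v)\in E\}.
\end{align*}
The strictly increasing function $\sigma-a^--b^-$ vanishes on $P(E)$, so $P(E)$ is a Pareto set. If $E$ is a rational polyhedron, then so is $P(E)$, and it can be computed from $E$.

\begin{thm}\label{Teq}
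There is an integer $K>0$, depending only on $m,d,d'$, such that for every nonempty compact $E\subset I^d\times I^{d'}$ the following are equivalent:
\begin{itemize}
\item[(a)] $f|_{P(E)}$ is $C^m$-extendible;
\item[(b)] $f|_{P(E)}$ has a nondecreasing extension of class $C^m$;
\item[(c)] there are continuous functions $\alpha:I^d\to\R$ and $\beta:I^{d'}\to\R$ such that
\begin{equation}\label{sum}
\alpha(u)+\beta(v)=g(u,v)\quad\text{for all }(u,v)\in E.
\end{equation}
\end{itemize}
The extension in (a) can be taken without critical points, and also of class $C^\infty$ if $\alpha$ and $\beta$ are restrictions of $C^\infty$ functions. Whether or not (c) holds, $f|_{P(E)}$ has a strictly increasing $C^{m-1}$ extension whose derivatives of order $m-1$ are locally Lipschitz.
\end{thm}

From now on, $K$ has this value. The mechanism is easiest to see for $m=2$. A marginal utility that vanishes is at its minimum, so its gradient vanishes too. The data on $P_0$ use this to make one unknown second derivative of the extension independent of $v$, and another independent of $u$. The data on $P_1$ prescribe the sum of these two derivatives over $E$.

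\section{The smooth extension problem in the context of utility theory}\label{SUti}

Utility is usually ordinal: the decision maker supplies a ranking of $P$, and the numbers that represent it may be changed. Following Debreu (1972), a preference is regarded as smooth if it has a smooth utility function without critical points.

\begin{defn}
A function $f_P$ is \emph{ordinally $C^m$-extendible} if there is a strictly increasing $C^m$ function $F:\R^k\to\R$ without critical points such that
\[
F(\x)\ge F(\y)\iff f_P(\x)\ge f_P(\y)\qquad\text{for all }\x,\y\in P.
\]
\end{defn}

The freedom to change the scale does not remove the difficulty.

\begin{prop}\label{Pord}
In the setting of Theorem~\ref{Teq}, $f|_{P(E)}$ is ordinally $C^m$-extendible if and only if it is $C^m$-extendible. Moreover, for $k\ge8$ and $2\le m\le\infty$, ordinal $C^m$-extendibility of the polynomial of Theorem~\ref{Tund} from rational Pareto polyhedra is undecidable.
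\end{prop}

Let us compare these statements with earlier work. Continuous monotone extension is studied in Evren and H\"usseinov (2021), and Lipschitz monotone extension in Ok (2023). The unconstrained smooth problem goes back to Whitney (1934). After its solution by Fefferman (2006), several shape constraints were found to admit similar criteria. For nonnegative functions, Fefferman, Israel and Luli (2017) proved a finiteness principle, and Jiang, Luli and O'Neill (2022) solved the $C^m$ problem on compact sets. Azagra and Mudarra (2019) characterized the first-order jets of convex $C^1$ functions. For monotone functions of one variable, Jiang and Luli (2026) constructed optimal $C^{1,1}$ and nearly optimal $C^2$ Hermite interpolants. Corollary~\ref{Celem} shows that a criterion of Fefferman's kind does not exist for monotone functions of eight or more variables. Our results concern data that consist of values only; they say nothing about the problem in which all derivatives up to order $m$ are prescribed on $P$.

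Several tools used below are known. The connection between equation~\eqref{sum} and chains of points in $E$ is classical; see Marshall and O'Farrell (1983). The simulation of Turing machines by piecewise affine maps of the plane is due to Moore (1990) and Koiran, Cosnard and Garzon (1994), and it was combined with Hooper's theorem by Blondel et al.\ (2001). The coding of trees by closed sets that are countable or uncountable is the one behind Hurewicz's theorem (Kechris, 1995, Section~27). A similar occurrence of maximal complexity in finitely described objects was found in symbolic dynamics by Westrick (2019). The series in the proof of Theorem~\ref{Teq} uses shrinking cutoffs, as in Borel's lemma.

\section{Extending utility functions from arbitrary compact sets}\label{SComp}

One might still hope for a criterion that is not computable, but consists of countably many tests and limit operations. To discuss this, give the nonempty compact subsets of $\R^k$ the Hausdorff metric. A subset of a Polish space is \emph{analytic} if it is the projection of a Borel subset of the product with another Polish space. It is \emph{complete analytic} if, in addition, every analytic subset of the Cantor space is its preimage under a continuous map. A complete analytic set is not Borel.

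\begin{thm}\label{Tbor}
Let $k\ge8$ and $2\le m<\infty$. There is a polynomial $f$ on $\R^k$ of degree $m+2$ such that the family of nonempty compact Pareto sets $P$ for which $f|_P$ is $C^m$-extendible is complete analytic.
\end{thm}

The reductions that prove Theorems~\ref{Tsig} and~\ref{Tbor} use only sets of the form $P(E)$. By Theorem~\ref{Teq} and Proposition~\ref{Pord}, the same lower bounds on complexity therefore hold for nondecreasing extensions and for ordinal extendibility.

Among the questions left open are the least dimension in which undecidability occurs, the exact complexity for $m=\infty$, and the corresponding problems for real-analytic and for quasiconcave utility functions.

\section{Proofs}\label{Sproofs}

We use the theorem of Tarski (1951) that the first-order theory of the ordered field $\R$ is decidable.

\begin{proof}[Proof of Proposition~\ref{Ppos}]
Necessity is clear. Conversely, by compactness there are finitely many $C^m$ extensions $F_j$ and smooth compactly supported functions $\theta_j\ge0$ such that $\sum\theta_j=1$ near $P$ and the marginal utilities of $F_j$ are positive on the support of $\theta_j$. The function $F_0=\sum\theta_jF_j$ extends $f_P$ and has compact support. All $F_j$ agree on $P$, so $\nabla F_0=\sum\theta_j\nabla F_j$ on $P$. Hence the marginal utilities of $F_0$ are positive near $P$.

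The sets $L=P-[0,\infty)^k$ and $U=P+[0,\infty)^k$ are closed, and $L\cap U=P$ because $P$ is a Pareto set. Let $\eta(y)=e^{-1/y}$ for $y>0$ and $\eta(y)=0$ otherwise. Put
\[
h_+(\x)=\sum_{\mathbf q\in\mathbb Q^k\setminus L}c_{\mathbf q}\prod_i\eta(x_i-q_i),
\]
with $c_{\mathbf q}>0$ so small that the series converges uniformly with each of its derivatives. Then $h_+$ is smooth, nonnegative and nondecreasing, and its zero set is $L$. Symmetrically, there is a smooth nonnegative nonincreasing $h_-$ with zero set $U$. Let $\sigma=\sum x_i$. The function $h=e^{\sigma}h_+-e^{-\sigma}h_-$ vanishes on $P$. Its marginal utilities are at least $e^\sigma h_++e^{-\sigma}h_-$, which is positive off $P$. So $F_0+Ch$ is the required extension if $C$ is large.

For the remaining assertions we recall the theorem of Fefferman (2006). Let $\mathcal H_0(\x)$, $\x\in P$, be the set of polynomials of degree at most $m$ that take the value $f_P(\x)$ at $\x$. Let $\mathcal H_{l+1}(\x_0)$ consist of those $J_0\in\mathcal H_l(\x_0)$ with the following property: for every $\eps>0$ there is $\delta>0$ such that, for all $\x_1,\dots,\x_N\in P$ within distance $\delta$ of $\x_0$, there are $J_i\in\mathcal H_l(\x_i)$ with
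\[
|\partial^\gamma(J_i-J_j)(\x_j)|\le\eps|\x_i-\x_j|^{m-|\gamma|}\qquad(|\gamma|\le m,\ 0\le i,j\le N).
\]
The theorem provides $N$ and $l$, depending only on $m$ and $k$, such that $f_P$ has a $C^m$ extension if and only if all $\mathcal H_l(\x)$ are nonempty; in that case $\mathcal H_l(\x)$ is the set of Taylor polynomials at $\x$ of all such extensions. Our condition thus says that each $\mathcal H_l(\x)$ contains a polynomial with positive first derivatives at $\x$. This is elementary, and Tarski's theorem makes it decidable for the stated data.
\end{proof}

In the next three proofs we use $(a,b,t,\sigma,u,v)$ as linear coordinates on $\R^k$. \emph{Subscripts and the symbols $\partial_y$ denote partial derivatives in these coordinates.} Monotonicity and marginal utilities still refer to the original coordinates. Thus the marginal utilities of $F$ are
\begin{equation}\label{marg}
F_\sigma\quad\text{and}\quad F_\sigma+F_y,\qquad y\in\{a,b,t,u_i,v_i\}.
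\end{equation}
Let $Z\subset P_0$ be the set where $a=b=t=\sigma=0$, $u\in I^d$, $v\in I^{d'}$.

\begin{lem}\label{Lnec}
Let $F$ be a $C^m$ function on an open neighborhood of $Z$. Suppose that its marginal utilities are nonnegative and that $F=f$ at the points of $P(E)$ in this neighborhood. Then \eqref{sum} has a continuous solution.
\end{lem}

\begin{proof}
Consider a point with $a=t=\sigma=0$, $u\in I^d$, $v\in I^{d'}$, and small $b\ge0$. The set $P_0$ contains segments issuing from this point in the directions $(da,d\sigma)=(1,0)$ and $(-1,1)$, and a segment along each $u_i$-axis. Since $F-f$ vanishes on them, at this point
\[
F_\sigma=f_\sigma=0,\qquad F_{u_i}=f_{u_i}=0.
\]
So the nonnegative $C^1$ functions $F_\sigma$ and $F_\sigma+F_{u_i}$ attain their minimum there. Their $t$-derivatives vanish, and hence $F_{tu_i}=0$.

Put $W(a,b,u,v)=F_t(a,b,0,0,u,v)$, a function of class $C^{m-1}$. We have shown that $W(0,b,u,v)$ does not depend on $u\in I^d$ for small $b\ge0$. The same argument at the points with $b=t=\sigma=0$ shows that $W(a,0,u,v)$ does not depend on $v\in I^{d'}$ for small $a\ge0$.

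Let $J_{uv}(a,b)$ be the homogeneous part of degree $m-1$ of the Taylor polynomial of $W(\cdot,\cdot,u,v)$ at the origin. Its coefficients are continuous in $(u,v)$. By the preceding paragraph,
\[
J_{uv}(1,0)=\alpha(u),\qquad J_{uv}(0,1)=\gamma(v)
\]
for some continuous functions $\alpha$ and $\gamma$.

Now let $(u,v)\in E$. Differentiating the equality $F=f$ on $P_1$ with respect to $t$ gives $W=K+a^{m-1}g(u,v)$ near the origin on each ray $a=jb$, $b\ge0$, $1\le j\le m-1$. The form $J_{uv}-a^{m-1}g(u,v)$ of degree $m-1$ therefore vanishes on $m-1$ distinct lines, so it equals $\mu\Pi$ for some number $\mu$. Evaluation at $(1,0)$ and $(0,1)$ gives
\[
\alpha(u)-g(u,v)=\mu,\qquad \gamma(v)=\mu\,\Pi(0,1).
\]
As $\Pi(0,1)\ne0$, equation \eqref{sum} holds with $\beta=-\gamma/\Pi(0,1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Teq}]
Clearly (a) implies (b), and (b) implies (c) by Lemma~\ref{Lnec}. Assume (c).

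Fix a closed cube $Q$, centered at the origin and parallel to the original axes, whose interior contains $P(I^d\times I^{d'})$. We first construct the extension on $Q$. Fix a smooth $\kappa:\R\to I$ equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $(-1,1)$. The letter $C$ denotes constants that depend only on $m,d,d'$ and these two choices. In particular, they do not depend on $K$, $E$, $\alpha$ or $\beta$.

\smallskip
\emph{Step 1: building blocks.} Put $s=(a,b,t)$, $r=|s|$, and
\[
A=t\,a^{m-1},\qquad B=t\,(a^{m-1}-\Pi),\qquad H=A\Big(1-\frac{\Pi^2}{r^{2m-2}}\Big),
\]
with $H=0$ at $s=0$. These three functions of $s$ are homogeneous of degree $m$ and smooth for $s\ne0$. They vanish on $P_0$ and coincide on $P_1$. The polynomial $a^{m-1}-\Pi$ is divisible by $b$. The factor $1-\Pi^2/r^{2m-2}$ is homogeneous of degree zero, is smooth on the unit sphere, and vanishes where $b=t=0$; so its absolute value is at most $C(|b|+|t|)/r$. Consequently,
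\begin{equation}\label{ABH}
|A|+|H|\le Cr^{m-2}|t|\,|a|,\qquad |B|+|H|\le Cr^{m-2}|t|\,(|b|+|t|).
\end{equation}

Extend $\alpha$ and $\beta$ to continuous functions with compact support. For $n\ge1$, choose smooth $\alpha_n(u)$ and $\beta_n(v)$ within uniform distance $2^{-n}$ of them. Then $|g-\alpha_n-\beta_n|\le2\cdot2^{-n}$ on $E$. Multiplying $g-\alpha_n-\beta_n$ by a cutoff function that equals $1$ on $E$ and is supported near $E$, we obtain a smooth $e_n(u,v)$ with
\[
|e_n|\le3\cdot2^{-n}\ \text{everywhere},\qquad \alpha_n+\beta_n+e_n=g\ \text{on }E.
\]
Set $\alpha_0=\beta_0=0$ and $e_0=g$, and define
\[
G_n=A\,\alpha_n(u)+B\,\beta_n(v)+H\,e_n(u,v),\qquad n\ge0.
\]
Every $G_n$ equals $Ag$ on $P(E)$.

By \eqref{ABH} and the inequality between the arithmetic and geometric means, there are constants $C_n\ge1$ such that, on $Q$,
\begin{equation}\label{G0}
|\partial_{u_i}G_0|\le\tfrac12a^2+C_0t^2,\qquad
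|\partial_{u_i}(G_n-G_{n-1})|\le r^{m-2}\big(2^{-n-1}a^2+C_nt^2\big)\quad(n\ge1),
\end{equation}
and the same holds with $v_i$ and $b$ in place of $u_i$ and $a$. We can take $C_0\le C$.

\smallskip
\emph{Step 2: the extension.} For $n\ge1$, put $M_n=2^{n+1}C_n$. Let $N_n$ be a common bound for the $C^m(Q)$ norms of $\alpha_j,\beta_j,e_j$, $j\le n$. Choose a decreasing sequence $\eps_n\in(0,2^{-n}]$ with
\begin{equation}\label{eps}
\eps_nN_n\le2^{-n},\qquad C_nM_n^2\eps_n^2\le2^{-n}.
\end{equation}
In particular, $M_n\eps_n\le1$. Put
\[
\kappa_n=\kappa(r/\eps_n),\qquad
\Theta_n=2^{-n}\eps_n^{m-2}\,t^2\,\kappa\Big(\frac{t}{2\eps_n}\Big)\arctan(M_n\sigma),
\]
and define
\begin{equation}\label{F}
F=f-Ag+G_0+C_0\sigma t^2+\sum_{n\ge1}\big(\kappa_n(G_n-G_{n-1})+\Theta_n\big).
\end{equation}
At each point only finitely many terms are nonzero. On $P(E)$ we have $\sigma t=0$ and $G_n=Ag$, so $F=f$ there.

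\smallskip
\emph{Step 3: smoothness.} For $i+j\le m$,
\[
|\partial_t^i\partial_\sigma^j\Theta_n|\le C2^{-n}\eps_n^{m-i}M_n^j\le C2^{-n}.
\]
Hence $\sum\Theta_n$ converges in $C^m(Q)$. With $\kappa_0=1$, summation by parts gives
\begin{multline}\label{abel}
G_0+\sum_{n\ge1}\kappa_n(G_n-G_{n-1})\\
=\sum_{n\ge1}\kappa_n\big(A(\alpha_n-\alpha_{n-1})+B(\beta_n-\beta_{n-1})\big)
+\sum_{n\ge0}(\kappa_n-\kappa_{n+1})He_n.
\end{multline}
Each term on the right is of class $C^\infty$, because $\kappa_n=1$ near $s=0$.

For $n\ge1$, the functions $\kappa_nA$, $\kappa_nB$, $\kappa_nH$ and $\kappa_{n+1}H$ vanish for $r\ge\eps_n$. By homogeneity, their derivatives of order $j\le m$ at $s\ne0$ are bounded by $C\eps_n^{m-j}$. Consider a derivative of order at most $m$ of a term with $n\ge2$ on the right of \eqref{abel}. If $m$ differentiations fall on $s$, it is bounded by $C2^{-n}$, because $\alpha_n-\alpha_{n-1}$, $\beta_n-\beta_{n-1}$ and $e_n$ are. Otherwise it is bounded by $C\eps_nN_n\le C2^{-n}$. Thus the series converge in $C^m(Q)$, and $F\in C^m(Q)$.

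\smallskip
\emph{Step 4: monotonicity.} Since $m\ge2$, the same estimates show that for every $n\ge1$ the $n$th term of the series in \eqref{F} has $C^1(Q)$ norm at most $C2^{-n}$. So this series can be differentiated once term by term, and
\[
F_a,\ F_b,\ F_t\ge K-C\quad\text{on }Q.
\]
We fix an integer $K$ greater than this last constant. Next,
\[
F_\sigma=3\sigma^2+C_0t^2+\sum_{n\ge1}\partial_\sigma\Theta_n,\qquad \partial_\sigma\Theta_n\ge0.
\]
We claim that wherever $\kappa_n\ne0$,
\begin{equation}\label{comp}
\eps_n^{m-2}C_nt^2\le\partial_\sigma\Theta_n+2^{-n}\sigma^2.
\end{equation}
At such a point $|t|\le\eps_n$, so
\[
\partial_\sigma\Theta_n=\frac{2\,\eps_n^{m-2}C_nt^2}{1+M_n^2\sigma^2}.
\]
This proves \eqref{comp} if $M_n|\sigma|\le1$. If $M_n|\sigma|>1$, then \eqref{eps} gives $C_nt^2\le2^{-n}M_n^{-2}<2^{-n}\sigma^2$, and \eqref{comp} holds again.

We have
\[
F_{u_i}=a^2+\partial_{u_i}G_0+\sum_{n\ge1}\kappa_n\,\partial_{u_i}(G_n-G_{n-1}).
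\]
Apply \eqref{G0} and \eqref{comp}, noting that $r\le\eps_n\le1$ where $\kappa_n\ne0$ and that $\frac12+\sum_{n\ge1}2^{-n-1}=1$. This gives $F_\sigma+F_{u_i}\ge2\sigma^2$. In the same way, $F_\sigma+F_{v_i}\ge2\sigma^2$.

By \eqref{marg}, all marginal utilities of $F$ on $Q$ are at least $2\sigma^2$, and those for $a,b,t$ are positive. On a line parallel to an original axis, $\sigma$ vanishes at one point only. Hence $F$ is strictly increasing on $Q$ and has no critical points there.

Choose a smooth function $\chi$ with $\chi'>0$ that maps $\R$ into the interior of the side of $Q$ and is the identity on an interval containing all coordinates of all points of $P(E)$. In the original coordinates, $F(\chi(x_1),\dots,\chi(x_k))$ is a strictly increasing $C^m$ extension to $\R^k$ without critical points. This proves (a).

\smallskip
\emph{Step 5: the additional assertions.} If $\alpha$ and $\beta$ are smooth, take $\alpha_1=\alpha$, $\beta_1=\beta$, $e_1=0$, and retain only the term $n=1$ of the series in \eqref{F}. Since
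\[
G_0+\kappa_1(G_1-G_0)=\kappa_1(A\alpha+B\beta)+(1-\kappa_1)Hg,
\]
the resulting function is of class $C^\infty$. If the series is omitted altogether, no use is made of (c). The resulting function is of class $C^{m-1}$ with Lipschitz derivatives of order $m-1$ on $Q$, because $H$ is homogeneous of degree $m$ and smooth for $s\ne0$. In both cases it equals $f$ on $P(E)$, and Step~4 applies without change.
\end{proof}

\begin{proof}[Proof of the first assertion of Proposition~\ref{Pord}]
By Theorem~\ref{Teq}, $C^m$-extendibility of $f|_{P(E)}$ implies its ordinal $C^m$-extendibility. Conversely, let $F$ be a strictly increasing $C^m$ function without critical points that ranks $P(E)$ as $f$ does. Fix $(u^0,v^0)\in E$ and put
\[
\psi(y)=F(0,0,y/K,0,u^0,v^0).
\]
For $|y|\le K$, the argument of $F$ here is a point of $P_1$ at which $f=y$. Therefore $F=\psi\circ f$ at all points of $P(E)$ where $|f|\le K$.

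The segments of $P(E)$ issuing from $\x^0=(0,0,0,0,u^0,v^0)$ span $\R^k$: those in $P_0$ give the directions $a,b,\sigma,u_i,v_i$, and $P_1$ gives $t$. Hence $\nabla F(\x^0)=\psi'(0)\nabla f(\x^0)$. The marginal utilities of $f$ at $\x^0$ are $K$ or $0$, so $\psi'(0)>0$. Thus $\psi$ has an increasing $C^m$ inverse near $\psi(0)$.

On $Z$ we have $f=0$ and $F=\psi(0)$. So $\psi^{-1}\circ F$ is defined near $Z$ and satisfies the assumptions of Lemma~\ref{Lnec}. The lemma and Theorem~\ref{Teq} complete the proof.
\end{proof}

\medskip\noindent\textbf{Two forms of equation \eqref{sum}.}
Let $R\subset I^d\times I^d$ be compact, and let $E$ be the union of $R$ and the diagonal. The diagonal forces $\beta=-\alpha$, so \eqref{sum} becomes
\begin{equation}\label{coh}
\alpha(u)-\alpha(v)=(u_1-v_1)^2\quad\text{for all }(u,v)\in R.
\end{equation}
Appending zero coordinates to $u$ or $v$ does not affect solvability, whether continuous or smooth. Hence Theorem~\ref{Teq} turns \eqref{coh} into an extension problem in $\R^k$ for every $k\ge2d+4$.

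A function $c$ is \emph{invariant} for a relation $S$ if $c(x)=c(y)$ whenever $(x,y)\in S$. Given a compact relation $S$ on $I^{d-1}$ and points $p,p'\in I^{d-1}$, put $o=(1,0,\dots,0)\in I^d$ and
\begin{equation}\label{sep}
R=\big\{\big((0,x),(0,y)\big)\mid(x,y)\in S\big\}\cup\big\{\big((0,p),o\big),\ \big(o,(0,p')\big)\big\}.
\end{equation}
Then \emph{\eqref{coh} has a continuous solution if and only if some continuous $S$-invariant function $c$ on $I^{d-1}$ has $c(p)\ne c(p')$.} Indeed, a solution gives $c=\alpha(0,\cdot)$ with $c(p)-c(p')=2$. Conversely, rescale $c$ so that this equality holds, put $\alpha(0,\cdot)=c$ and $\alpha(o)=c(p)-1$, and extend $\alpha$ by Tietze's theorem.

\medskip\noindent\textbf{Machines as maps of the square.}
Let a Turing machine be given. For its tape symbols $i$, choose increasing rational affine maps $\lambda_i$ of $I$ onto pairwise disjoint intervals $I_i\subset I$ of length at most $1/2$. For its states $q$, choose rational affine bijections $\rho_q$ of $I^2$ onto rectangles in $I^2$ whose projections on the first axis are pairwise disjoint. For a word $w=i_1\dots i_n$, write $\lambda_w=\lambda_{i_1}\cdots\lambda_{i_n}$. For an infinite sequence $\omega$ of symbols, let $\pt\omega$ be the common point of the intervals $\lambda_w(I)$, where $w$ runs over the prefixes of $\omega$.

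Let $D$ be the union of the pairwise disjoint rectangles $\rho_q(I_i\times I_j)$ such that the machine has an instruction for the state $q$ and the scanned symbol $j$. If this instruction writes $j'$ and enters the state $q'$, put
\[
\varphi\big(\rho_q(\lambda_i\xi,\lambda_j\eta)\big)=
\begin{cases}
\rho_{q'}(\lambda_{j'}\lambda_i\xi,\ \eta)&\text{for a move to the right},\\
\rho_{q'}(\xi,\ \lambda_i\lambda_{j'}\eta)&\text{for a move to the left}.
\end{cases}
\]
The point $\rho_q(\pt\omega,\pt{\omega'})$ encodes the configuration with state $q$ and half-tapes $\omega,\omega'$, both read outward, the scanned cell being the first cell of $\omega'$. On such points $\varphi$ reproduces the machine exactly.

The other points can be decoded as follows. Fix a symbol $*$. The \emph{address} of $\xi\in I$ is $i$ followed by the address of $\lambda_i^{-1}\xi$ if $\xi\in I_i$, and is $***\cdots$ if $\xi$ lies in no $I_i$. Decode $\rho_q(\xi,\eta)$ as the configuration with state $q$ whose half-tapes are the addresses of $\xi$ and $\eta$. Whenever $\varphi$ is defined, it performs one step of the machine on the decoded configuration. Therefore the machine is mortal if and only if $\varphi$ has no infinite orbit in $D$.

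\begin{proof}[Proof of Theorem~\ref{Tund} and of the second assertion of Proposition~\ref{Pord}]
Add to the state of the machine a bit that changes at every step. This does not affect mortality, and it ensures that
\[
\gamma(u):=(u_1-\varphi(u)_1)^2
\]
has a positive lower bound on $D$. Let $R$ be the graph of $\varphi$. Take the polynomial $f$ and the set $P=P(E)$ that correspond to \eqref{coh} with $m=2$ and $d=2$, appending zero coordinates if $k>8$. The set $P$ is a rational Pareto polyhedron computable from the machine. Equation \eqref{coh} reads
\begin{equation}\label{orbit}
\alpha(u)-\alpha(\varphi(u))=\gamma(u),\qquad u\in D.
\end{equation}

If the machine is not mortal, any solution of \eqref{orbit} tends to $-\infty$ along an infinite orbit in $D$. So there is no continuous solution on $I^2$, and (b) follows from Theorem~\ref{Teq}.

Suppose that the machine is mortal. Extend $\varphi$ to a smooth map of $\R^2$ to itself, and extend $\gamma$ by the same formula. The compact sets
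\[
\{u\mid u,\varphi(u),\dots,\varphi^N(u)\in D\}
\]
decrease with $N$ and have empty intersection, so one of them is empty. For this $N\ge1$, the continuous function $\max_{0\le n\le N}\operatorname{dist}(\varphi^n(u),D)$ is positive and tends to infinity as $|u|\to\infty$. Hence it is at least some $\delta>0$. Choose a smooth $\theta$ that equals $1$ on $D$ and vanishes at distance $\delta$ or more from $D$. Then $\prod_{n=0}^N\theta(\varphi^n(u))=0$ for all $u$. The smooth function
\[
\alpha(u)=\sum_{n=0}^{N-1}\gamma(\varphi^n(u))\prod_{j=0}^n\theta(\varphi^j(u))
\]
therefore satisfies $\alpha=\theta\cdot(\gamma+\alpha\circ\varphi)$, which gives \eqref{orbit}. By Theorem~\ref{Teq}, $f|_P$ has a strictly increasing $C^\infty$ extension without critical points. This proves (a).

Item (c) is the last assertion of Theorem~\ref{Teq}. Undecidability follows from (a), (b) and Hooper's theorem.

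Finally, for a mortal machine $f|_P$ is ordinally $C^\infty$-extendible, as just shown. For any other machine it is not ordinally $C^2$-extendible, by the first assertion of Proposition~\ref{Pord}. This proves the second assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Celem}]
The graph of $f|_P$ in Theorem~\ref{Tund} is defined by a first-order formula that can be computed from $P$. Substituting it into an elementary criterion and applying Tarski's theorem would decide $C^m$-extendibility.
\end{proof}

\medskip\noindent\textbf{Trees.}
A \emph{tree} is a set of finite sequences of nonnegative integers that is closed under taking prefixes. We use two classical facts. The trees that have an infinite branch form a complete analytic set (Kechris, 1995, Theorem~27.1). There is a uniformly decidable sequence of trees $T_e$ such that the set of those $e$ for which $T_e$ has an infinite branch is $\Sigma^1_1$-complete (Kleene's theorem; see Rogers, 1967, Chapter~16).

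Given a tree $T$, call a binary word \emph{forbidden} if it begins with
\[
0^{n_1}1i_1\ 0^{n_2}1i_2\ \cdots\ 0^{n_l}1i_l,\qquad\text{where } i_1,\dots,i_l\in\{0,1\}\text{ and }(n_1,\dots,n_l)\notin T.
\]
Let $\lambda_0,\lambda_1$ be as above, with $I_0$ to the left of $I_1$. A \emph{gap pair} is a pair $(\pt{w01^\infty},\pt{w10^\infty})$, where $w$ is a binary word, possibly empty.

\begin{lem}\label{Ltree}
Let $S$ be a relation on $I$ such that:
\begin{itemize}
\item[(i)] $S$ contains all gap pairs;
\item[(ii)] for every forbidden $w_0$, $S$ contains $(\pt{w0^\infty},\pt{w1^\infty})$ for all sufficiently long binary words $w$ that begin with $w_0$;
\item[(iii)] every pair in $S$ is a gap pair, or lies on the diagonal, or lies in $\lambda_w(I)^2$ for some forbidden $w$.
\end{itemize}
Then a continuous $S$-invariant function $c$ on $I$ with $c(\pt{0^\infty})\ne c(\pt{1^\infty})$ exists if and only if $T$ has an infinite branch.
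\end{lem}

\begin{proof}
Suppose that $(n_1,n_2,\dots)$ is an infinite branch. Let $i_1,i_2,\dots$ be independent fair bits, and let $c$ be the distribution function of the random point $\pt{0^{n_1}1i_10^{n_2}1i_2\cdots}$. This distribution has no atoms, so $c$ is continuous, with $c(\pt{0^\infty})=0$ and $c(\pt{1^\infty})=1$. It gives no mass to the interval spanned by a gap pair, nor to $\lambda_w(I)$ for forbidden $w$. By (iii), $c$ is invariant.

Suppose that there is no infinite branch, and let $c$ be continuous and invariant. By (i), $c(\pt\omega)$ depends only on the real number with binary expansion $0.\omega$. The map $\omega\mapsto0.\omega$ is a quotient map, so we obtain a continuous function $\bar c$ on $I$. By (ii) and continuity, $\bar c$ is constant on the dyadic interval of each forbidden word. Every binary sequence with infinitely many ones has a forbidden prefix, and there are only countably many other sequences. So the range of $\bar c$ is countable, and $\bar c$ is constant.
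\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tbor}]
Let $S_T$ consist of the diagonal of $I^2$, all gap pairs, and the pairs $(\pt{w0^\infty},\pt{w1^\infty})$ with $w$ forbidden. A pair arising from a word $w$ lies within $2^{-|w|}$ of the diagonal, and whether $w$ is forbidden depends on finitely many potential nodes of $T$. Thus $S_T$ is compact and depends continuously on $T$.

Apply \eqref{sep} with $d=2$, $p=\pt{0^\infty}$ and $p'=\pt{1^\infty}$. This gives a compact Pareto set $P(E)\subset\R^k$ that depends continuously on $T$. By Lemma~\ref{Ltree} and Theorem~\ref{Teq}, $f|_{P(E)}$ is $C^m$-extendible exactly when $T$ has an infinite branch.

It remains to check that the family in the theorem is analytic. The space $C^m(\R^k)$, with locally uniform convergence of derivatives, is Polish. The condition $F=f$ on $P$ is closed in $(P,F)$. The condition that $F$ be strictly increasing is $G_\delta$: for every $n$, the difference $F(\x)-F(\y)$ must have a positive minimum over the pairs $\x\ge\y$ in $[-n,n]^k$ with $|\x-\y|\ge1/n$. Similarly, being a Pareto set is a $G_\delta$ condition on $P$. Projecting along $F$ gives an analytic set.
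\end{proof}

To prove Theorem~\ref{Tsig}, we must replace the countably many pairs in $S_T$ by one polyhedron. A direct simulation of a machine might create additional constraints on continuous functions, through limits of long computations. A clock prevents this.

A \emph{test} consists of a finite union $D$ of disjoint closed rational rectangles in $I^2$, a map $\varphi:D\to I^2$ that is rational affine on each rectangle, a rational affine map $\iota:I^2\to I^2$, and a rational polyhedron $\Lambda\subset I^2$ disjoint from $D$. Let $\Delta=\{(x,y)\in I^2\mid x\le y\}$. The test \emph{accepts} $(x,y)\in\Delta$ if there is $n\ge0$ such that $\varphi^n(\iota(x,y))$ is defined and lies in $\Lambda$, and $n(y-x)\le1$.

\begin{lem}\label{Lclock}
From a finite list of tests one can compute a rational affine copy of $I$ in $I^5$ and a rational polyhedron $S'\subset I^5\times I^5$ with the following property. A continuous function $c$ on this copy of $I$ extends to a continuous $S'$-invariant function on $I^5$ if and only if $c(x)=c(y)$ for every pair $(x,y)$ accepted by one of the tests.
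\end{lem}

\begin{proof}
Place in $I^5$ pairwise disjoint rational affine copies of $I$ and, for each test, of the block $\Delta\times I\times I^2$. Write the points of a block as $(x,y,\tau,\xi)$. Define a partial map of the block by
\[
\Psi(x,y,\tau,\xi)=(x,\ y,\ \tau+y-x,\ \varphi(\xi))\qquad\text{if }\xi\in D\text{ and }\tau+y-x\le1.
\]
Call $(x,y,0,\iota(x,y))$ an \emph{initial} point, and call $(x,y,\tau,\xi)$ a \emph{final} point if $\xi\in\Lambda$. The map $\Psi$ is not defined at final points. Let $S'$ link each initial point to $x\in I$, each final point to $y\in I$, and each point to its $\Psi$-image. This is a rational polyhedron. An accepted pair is joined by a chain of links, so the condition of the lemma is necessary.

Conversely, let $c$ satisfy the condition, and fix a test. The set
\[
\Omega=\{(x,y)\in\Delta\mid c(x)\ne c(y)\}
\]
is open in $\Delta$, misses the diagonal, and contains no accepted pair. Let $V\subset\Omega$ be compact. On $V$ the difference $y-x$ has a positive lower bound, so the orbits of $\Psi$ in $V\times I\times I^2$ have bounded length. Call two points of this space equivalent if their forward orbits meet. This is an equivalence relation. It is closed, because $\Psi$ is continuous on a closed set and only boundedly many iterates occur. The quotient is therefore a compact Hausdorff space.

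No initial point is equivalent to a final point, since otherwise its orbit would end at that final point and a pair in $V$ would be accepted. So the initial and the final points have disjoint compact images in the quotient. By Urysohn's lemma, there is a continuous $\Psi$-invariant function $\theta_V:V\times I\times I^2\to I$ that equals $0$ at initial points and $1$ at final points.

The map $\Psi$ preserves $(x,y)$. Hence a locally finite partition of unity on $\Omega$ combines the functions $\theta_V$ into a function $\theta:\Omega\times I\times I^2\to I$ with the same properties. On the block, define the extension to be
\[
c(x)+\big(c(y)-c(x)\big)\,\theta(x,y,\tau,\xi)\quad\text{if }(x,y)\in\Omega,\qquad c(x)\quad\text{otherwise}.
\]
It is continuous, because $\theta$ is bounded and $c(y)-c(x)$ vanishes off $\Omega$. It respects all three kinds of links. Do this for each block, and extend to $I^5$ by Tietze's theorem.
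\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tsig}]
Let $T=T_e$. From $e$ one can construct a machine with the following behavior. Started in its initial state $q_0$ on an arbitrary tape, it reaches a designated halting state $q_1$ if and only if the two half-tapes begin with the same forbidden binary word. The machine keeps a marked working zone, which it enlarges one cell at a time. It records the binary symbols that it absorbs on a separate track and treats all other symbols alike. It then examines longer and longer prefixes of the two records.

Encode this machine by $(D,\varphi)$ as above, with a nonbinary symbol $*$ and with $I_0$ to the left of $I_1$. The first test consists of $D$, $\varphi$, $\iota=\rho_{q_0}$ and $\Lambda=\rho_{q_1}(I^2)$. If it accepts $(x,y)$, then the addresses of $x$ and $y$ begin with the same forbidden word $w$. Since $*$ is not binary, $x,y\in\lambda_w(I)$.

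Now fix a forbidden $w_0$. The machine reaches $q_1$ on all pairs of binary half-tapes that begin with $w_0$. By compactness it does so within some number $N$ of steps. Since $\pt{w1^\infty}-\pt{w0^\infty}\le2^{-|w|}$, the test accepts $(\pt{w0^\infty},\pt{w1^\infty})$ whenever $w$ begins with $w_0$ and $2^{|w|}\ge N$.

The second test has domain $I_0^2\cup I_1^2$ and acts on $I_i^2$ by $(\lambda_i^{-1},\lambda_i^{-1})$. Its map $\iota$ is the identity, and its set $\Lambda$ is the single rational point $(\pt{01^\infty},\pt{10^\infty})$. It accepts exactly the gap pairs, because the gap pair of $w$ needs $|w|$ steps and $|w|2^{-|w|}\le1$.

Thus the pairs accepted by the two tests form a relation that satisfies (i)--(iii) of Lemma~\ref{Ltree}. Let $S'$ be given by Lemma~\ref{Lclock}. Apply \eqref{sep} to $S'$ with $d=6$, taking for $p$ and $p'$ the copies of the rational points $\pt{0^\infty}$ and $\pt{1^\infty}$. For every $k\ge16$, we obtain a rational Pareto polyhedron $P(E)\subset\R^k$ computable from $e$. By Lemmas~\ref{Ltree} and~\ref{Lclock} and Theorem~\ref{Teq}, $f|_{P(E)}$ is $C^m$-extendible exactly when $T_e$ has an infinite branch.

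Finally, the set in the theorem is $\Sigma^1_1$. A $C^m$ function $F$ can be coded by a sequence of rational polynomials $F_n$ with $\|F_{n+1}-F_n\|_{C^m([-n,n]^k)}\le2^{-n}$. These inequalities, the equality $F=f$ on $P$, and strict monotonicity in the form used in the proof of Theorem~\ref{Tbor} are arithmetical conditions on the sequence and on $P$. Whether $P$ is a Pareto set is decidable. This completes the proof.
\end{proof}

\section*{References}

\begin{description}

\item[] Azagra, D. and C. Mudarra, 2019, Global geometry and $C^1$ convex extensions of 1-jets, Analysis \& PDE 12, 1065--1099.

\item[] Blondel, V.D., O. Bournez, P. Koiran, C.H. Papadimitriou and J.N. Tsitsiklis, 2001, Deciding stability and mortality of piecewise affine dynamical systems, Theoretical Computer Science 255, 687--696.

\item[] Chebotarev, P., 2005, Extending utility representations of partial orders, arXiv:math/0508199.

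\item[] Debreu, G., 1972, Smooth preferences, Econometrica 40, 603--615.

\item[] Evren, \"O. and F. H\"usseinov, 2021, Extension of monotonic functions and representation of preferences, Mathematics of Operations Research 46, 1430--1451.

\item[] Fefferman, C., 2006, Whitney's extension problem for $C^m$, Annals of Mathematics 164, 313--359.

\item[] Fefferman, C., A. Israel and G.K. Luli, 2017, Interpolation of data by smooth nonnegative functions, Revista Matem\'atica Iberoamericana 33, 305--324.

\item[] Hooper, P.K., 1966, The undecidability of the Turing machine immortality problem, Journal of Symbolic Logic 31, 219--234.

\item[] Jiang, F. and G.K. Luli, 2026, Optimal $C^{1,1}$ and quasi-optimal $C^2$ monotone interpolation with curvature control, arXiv:2605.14302.

\item[] Jiang, F., G.K. Luli and K. O'Neill, 2022, Smooth selection for infinite sets, Advances in Mathematics 407, 108566.

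\item[] Kechris, A.S., 1995, Classical Descriptive Set Theory (Springer, New York).

\item[] Koiran, P., M. Cosnard and M. Garzon, 1994, Computability with low-dimensional dynamical systems, Theoretical Computer Science 132, 113--128.

\item[] Marshall, D.E. and A.G. O'Farrell, 1983, Approximation by a sum of two algebras. The lightning bolt principle, Journal of Functional Analysis 52, 353--368.

\item[] Moore, C., 1990, Unpredictability and undecidability in dynamical systems, Physical Review Letters 64, 2354--2357.

\item[] Ok, E.A., 2023, Monotonic extensions of Lipschitz maps, arXiv:2305.00511.

\item[] Rogers, H., 1967, Theory of Recursive Functions and Effective Computability (McGraw-Hill, New York).

\item[] Tarski, A., 1951, A Decision Method for Elementary Algebra and Geometry, 2nd ed.\ (University of California Press, Berkeley).

\item[] Westrick, L., 2019, Topological completely positive entropy is no simpler in $\mathbb Z^2$-SFTs, preprint.

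\item[] Whitney, H., 1934, Analytic extensions of differentiable functions defined in closed sets, Transactions of the American Mathematical Society 36, 63--89.

\end{description}

\end{document}
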